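# The Price of Noised Samples in Score-Entropy Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho and Wu estimate the concrete score of a discrete diffusion model at time $t$ from $n$ samples of the noised distribution $p_t$, and obtain score-entropy error $\widetilde O(|\mathcal X|/n)$ on a state space $\mathcal X$. We determine how far any estimator using the same observations can improve this bound. For uniform and masking diffusion, with no assumption on the target distribution, we give an explicit formula for the minimax risk at every sample size. At a fixed noise level and vocabulary size, it is exact up to factors polynomial in the sequence length and $\log n$.

The risk passes through five regimes. The rate $|\mathcal X|/n$ is correct for uniform diffusion only when $n$ is exponentially larger than $|\mathcal X|$, and is never correct for masking diffusion. Over an exponentially long range of sample sizes, the optimal dependence on $n$ is $n^{-1/2}$. Above the learning threshold, every estimator based on noised samples is exponentially worse than a plug-in estimator based on equally many clean samples. The upper bound rests on a sharp inequality showing that the uniform target gives the noising operator its heaviest spectral tail.

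## 1 Introduction

Score-entropy discrete diffusion (SEDD) generates sequences of $d$ tokens, from a vocabulary of size $S$, by reversing a Markov noising process [LME24]. The reverse process is determined by the *concrete scores* $p_t(y)/p_t(x)$, where $p_t$ is the target distribution after time $t$ of noising. Sampling guarantees bound the error of the output by an initialization error, a discretization error, and a weighted sum of score-entropy losses [RCRY25]. The last term is the one that depends on the data.

Cho and Wu [CW26] study this term from a minimax viewpoint. They prove a lower bound of order $|\mathcal X|/n$ for distributions with bounded neighboring density ratios. They then apply a thresholding estimator to $n$ samples from each $p_t$, and bound the aggregated loss by $\widetilde O(|\mathcal X|/n)$.

This analysis can lose in two places. First, bounded density ratios are only a weak consequence of noising, so the same noised samples might support a much better estimator. Second, replacing clean samples by noised ones discards information, which might limit every estimator of this kind. We show that both losses are exponential in $d$.

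Our contributions are as follows.

- *The minimax rate from noised samples.* Theorems 1 and 2 give nonasymptotic lower and upper bounds over all targets. For $n=e^{Rd}$, they identify the exact exponent of the risk at every $R$. The same rate holds for estimating $p_t$ in squared Hellinger distance.
- *An exponential separation from clean samples.* Theorem 3 shows that using noised samples strictly lowers the exponent whenever $R$ exceeds the capacity of the noising channel. On an explicit interval of $R$, it loses a factor of at least two in the exponent.
- *The aggregated loss.* Theorem 4 gives the corresponding bounds for estimators that observe the forward trajectories at all grid times.

### 1.1 Organization of the paper

Section 2 sets up the estimation problem. Section 3 states the results and compares them with earlier work. Section 4 evaluates the rate in an example, and Section 5 discusses limitations. All proofs are in Appendix A.

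### 1.2 Notation

We identify the vocabulary with $\mathbb Z_S$, where $S\ge2$. For $\omega\in\mathbb Z_S^d$, let $|\omega|$ be the number of nonzero coordinates, and let $\chi_\omega(z)=e^{2\pi i\,\omega\cdot z/S}$. We write $p(f)=\sum_zp(z)f(z)$, $\|f\|_p^2=p(|f|^2)$, and $H^2(q,q')=\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2$. The binary entropy is $h$, and the binary KL divergence is $\mathrm{kl}$. Logarithms are natural. The letter $C$ denotes a numerical constant that may change between appearances.

## 2 Preliminaries on discrete diffusion models

### 2.1 Forward kernels

Fix $t>0$ and put $\rho=e^{-t}$. By time $t$, each token has independently been left untouched with probability $\rho$ and replaced otherwise.

- **Uniform diffusion.** The replacement is a uniform token. Here $\mathcal V=\mathbb Z_S$, and each single-token substitution has rate $1/S$.
- **Masking diffusion.** The replacement is $\mathsf{mask}$. Here $\mathcal V=\mathbb Z_S\cup\{\mathsf{mask}\}$, and each token is masked at rate $1$.

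Let $\mathcal X=\mathcal V^d$, let $Q$ be the rate matrix, and let $N(x)=\{y:Q(y,x)>0\}$. We denote the token kernel by $W_t$ and put $K=K_t=W_t^{\otimes d}$, so that $p_t=p_0K$. The possible noised distributions form the class
$$\mathcal M_t=\{pK:\ p\text{ is a distribution on }\mathbb Z_S^d\}.$$

Put $\zeta_t=S/(1-\rho)$. For $y\in N(x)$ we have $K(z,y)\le\zeta_tK(z,x)$ for all $z$. Hence $q(y)\le\zeta_tq(x)$ for every $q\in\mathcal M_t$, as observed in [CW26].

### 2.2 Score estimation from noised samples

The score-entropy loss of an estimate $s$ under $q$ is
$$\mathcal L_{\rm SE}(s,q)=\sum_{x:\,q(x)>0}q(x)\sum_{y\in N(x)}Q(y,x)\,D\Big(s(y,x),\frac{q(y)}{q(x)}\Big),\qquad D(s,r)=s-r+r\log\frac rs .$$
We study the minimax risks
$$\mathcal L_n(t)=\inf_s\sup_{q\in\mathcal M_t}\mathbb E\,\mathcal L_{\rm SE}(s,q),\qquad \mathcal H_n(t)=\inf_{\hat q}\sup_{q\in\mathcal M_t}\mathbb E\,H^2(\hat q,q).$$
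The estimators may be randomized, and they observe **$n$ independent samples from $q=p_t$**. These are the observations used at each time in the aggregated bound of [CW26]. They are also the only observations available when the training data are already corrupted.

## 3 Main results

The rate is expressed through the following parameters.

| | $\alpha$ | $a$ | $b$ | $\beta$ |
|---|---|---|---|---|
| Uniform | $\rho+(1-\rho)/S$ | $1+(S-1)\rho$ | $1-\rho$ | $\rho^2$ |
| Masking | $\rho$ | $S$ | $1$ | $\rho$ |

For $\lambda,\sigma\in[0,1]$, let
$$A(\lambda)=\alpha a^\lambda+(1-\alpha)b^\lambda,\qquad B(\sigma)=1+(S-1)\beta^\sigma .$$
Under a uniform input, $A$ records the moments of the likelihood ratio of $W_t$, and $B$ records its squared singular values. Both are at least one, and $A(1)=B(1)$. Define
$$\Psi(\theta)=\begin{cases}(1-\theta)\log A\big(\tfrac{\theta}{1-\theta}\big),&0\le\theta\le\tfrac12,\\[1mm] \theta\log B\big(\tfrac{1-\theta}{\theta}\big),&\tfrac12\le\theta\le1,\end{cases}\qquad\quad \varepsilon_t(n)=\min_{0\le\theta\le1}\frac{e^{d\Psi(\theta)}}{n^\theta}.\tag{1}$$
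Note that $1/n\le\varepsilon_t(n)\le\min\{1,S^d/n\}$.

### 3.1 Minimax lower and upper bounds at a single time

Our first result is a lower bound for all estimators.

**Theorem 1.** *Let $\Lambda_t=Sd/(\rho(1-\rho))$. For both diffusions, all $n,d\ge1$, and all $t>0$,*
$$\min\{\mathcal L_n(t),\mathcal H_n(t)\}\ \ge\ \Lambda_t^{-C}\,\varepsilon_t(n).$$

*Proof.* See Appendix A.2. ∎

The hard targets put their last $d-1$ tokens on a random code. Each codeword carries an unknown bias for the first token. Estimating the score in the first coordinate then becomes a regression problem with noised covariates. We bound its Bayes risk using a likelihood-ratio test on one block of coordinates and a homogeneous Fourier polynomial on the other.

The following estimator attains this rate.

> **Algorithm 1** (selection from a net).
> 1. Fix a smallest set $\mathcal N\subseteq\mathcal M_t$ such that every member of $\mathcal M_t$ is within squared Hellinger distance $200\,\varepsilon_t(n)$ of $\mathcal N$.
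> 2. Select $\hat q\in\mathcal N$ from the samples by the Le Cam–Birgé pairwise testing procedure [Bir06].
> 3. Return $s(y,x)=\hat q(y)/\hat q(x)+1/n$, with $0/0=0$.

**Theorem 2.** *Let $\ell_t=\log(en\zeta_t)$. For both diffusions and every $q\in\mathcal M_t$, Algorithm 1 satisfies*
$$\mathbb E\,H^2(\hat q,q)\le C\,Sd\,\ell_t^2\,\varepsilon_t(n),\qquad \mathbb E\,\mathcal L_{\rm SE}(s,q)\le C\,S^2d^2\zeta_t\,\ell_t^3\,\varepsilon_t(n).$$

*Proof.* See Appendix A.4. ∎

The difficulty is to bound the size of the net. Near the uniform target, Fourier analysis describes the geometry of $\mathcal M_t$. Near another target, the Hellinger metric has weights $1/q(x)$, which can vary exponentially over the state space. The next lemma shows that these weights never enlarge the spectral tail.

**Lemma 1.** *Let $p$ have full support, and put $q=pK$ and $k_x=K(\cdot,x)$. For $\Omega\subseteq\mathbb Z_S^d$, let $\Pi_\Omega$ be the orthogonal projection in $L^2(p)$ onto $V_\Omega=\operatorname{span}\{\chi_\omega:\omega\in\Omega\}$. Then*
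$$\sum_{x\in\mathcal X}\frac{\|k_x-\Pi_\Omega k_x\|_p^2}{q(x)}\ \le\ \sum_{\omega\notin\Omega}\beta^{|\omega|},$$
*with equality when $p$ is uniform.*

*Proof.* See Appendix A.3. ∎

### 3.2 The five regimes and the cost of noising

Let $E(R)=\max_{0\le\theta\le1}\{\theta R-\Psi(\theta)\}$, so that $\varepsilon_t(n)=e^{-dE(d^{-1}\log n)}$. Define
$$R_0=\Psi'(0),\qquad R_1=\Psi'(\tfrac12-),\qquad R_2=\Psi'(\tfrac12+),\qquad R_3=\Psi'(1).$$

**Lemma 2.** *The function $\Psi$ is strictly convex, and $R_0<R_1<R_2<R_3$. Moreover,*
$$R_0=\alpha\log a+(1-\alpha)\log b,\qquad R_3=\log S+(1-1/S)\log(1/\beta).$$

*Proof.* See Appendix A.1. ∎

The value $R_0$ is the Shannon capacity of $W_t$. Theorems 1 and 2 and Lemma 2 give the following description.

**Corollary 1.** *Fix $S$, $t$, and $R>0$, and let $n=\lceil e^{Rd}\rceil$. Up to factors polynomial in $d$, both $\mathcal L_n(t)$ and $\mathcal H_n(t)$ equal $e^{-dE(R)}$, which is given by the table below.*

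| Range of $R$ | Minimax risk |
|---|---|
| $R\le R_0$ | $1$ |
| $R_0<R<R_1$ | $\min_{0<\lambda<1}\big(A(\lambda)^d/n^\lambda\big)^{1/(1+\lambda)}$ |
| $R_1\le R\le R_2$ | $\sqrt{(1+(S-1)\beta)^d/n}$ |
| $R_2<R<R_3$ | $\min_{0<\sigma<1}\big(B(\sigma)^d/n\big)^{1/(1+\sigma)}$ |
| $R\ge R_3$ | $S^d/n$ |

In particular, $E(R)>R-\log S$ exactly when $R<R_3$. For uniform diffusion, the rate $|\mathcal X|/n$ therefore has the correct exponent only from
$$n=|\mathcal X|\,e^{2t(1-1/S)d}$$
onward. For masking diffusion, where $|\mathcal X|=(S+1)^d$, it never has the correct exponent.

Now suppose that $n$ clean samples are available, with empirical distribution $\hat p_n$. Let $s^{\rm clean}$ be obtained by applying step 3 of Algorithm 1 to $\hat q=\hat p_nK$.

**Theorem 3.** *Fix $S$, $t$, and $R>R_0$, and let $n=\lceil e^{Rd}\rceil$. There is $c=c(S,t,R)>0$ such that, for all large $d$,*
$$\mathcal L_n(t)\ \ge\ e^{cd}\,\sup_{p_0}\mathbb E\,\mathcal L_{\rm SE}(s^{\rm clean},p_t).$$
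*If $R_1\le R\le R_2$, the supremum is at most $d^{O(1)}\mathcal L_n(t)^2$.*

*Proof.* See Appendix A.5. ∎

### 3.3 Implications for the aggregated loss

For a reverse-time grid $0=t_0<\dots<t_N=T-\delta$, the aggregated loss is
$$\mathcal E_{\rm SE}=\sum_{k=0}^{N-1}(t_{k+1}-t_k)\,\mathcal L_{\rm SE}(s_{T-t_k},p_{T-t_k}).$$
Let $\tau=T-t_{N-1}$ be the smallest forward time in this sum.

**Theorem 4.** *Suppose the estimator observes $n$ independent forward trajectories at the times $T-t_0,\dots,T-t_{N-1}$. Then*
$$(t_N-t_{N-1})\,\Lambda_\tau^{-C}\,\varepsilon_\tau(n)\ \le\ \inf_s\sup_{p_0}\mathbb E\,\mathcal E_{\rm SE}\ \le\ C\,TS^2d^2\zeta_\tau\ell_\tau^3\,\varepsilon_\tau(n).$$

*Proof.* By the Markov property, all observations can be simulated from those at time $\tau$ without knowing $p_0$. Keeping only the last summand and applying Theorem 1 gives the lower bound.

Both $A$ and $B$ are nondecreasing in $\rho$. This is immediate except for $A$ under uniform diffusion, where $\partial_\rho A=(1+\lambda)(1-1/S)(a^\lambda-b^\lambda)\ge0$. Thus $\varepsilon_t(n)$, $\zeta_t$, and $\ell_t$ are nonincreasing in $t$. Applying Theorem 2 at each grid time gives the upper bound. ∎

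These conclusions are consistent with the lower bounds in [CW26]. Their single-score bound concerns a larger class than $\mathcal M_t$. Their aggregated bound passes through estimation of $p_0$, and so needs the effect of early stopping to be negligible. Formula (1) recovers that case. Since $A(\lambda)\ge\rho^2S^\lambda$ and $B(\sigma)\ge\rho^2S$,
$$\varepsilon_t(n)\ge e^{-2td}\min\{1,S^d/n\}.$$
The improvement over $\min\{1,S^d/n\}$ is therefore at most polynomial when $t=O((\log d)/d)$.

### 3.4 Comparison with related work

**Concrete score estimation.** The closest work is [CW26]. Wakasugi and Suzuki [WS25] obtain bounds independent of the state space size under structural assumptions. Yoon and Chakraborty [YC26] and Blunda et al. [BFSD26] obtain optimal or nearly optimal rates for sparse targets. Li, Qiu, and Yu [LQY26] prove near-parametric convergence for fixed $S$ and $d$. These four papers use clean samples.

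**Mixture density estimation.** The class $\mathcal M_t$ consists of mixtures of $S^d$ known distributions, so the general result of [CLM+26] gives squared Hellinger risk $O(S^d/n)$. For Gaussian mixtures, [KG22] gives minimax bounds in fixed dimension, and [JPW23] characterizes the risk by local metric entropy.

**Approximation of channel outputs.** The role of capacity at constant accuracy goes back to identification and channel resolvability [AD89, HV93]. The function $A$ is the one appearing in soft-covering exponents [Hay06, PTM17]. Our estimate (8) is a Hellinger version of that bound, valid for every input distribution. Covering a convex hull by random averages is Maurey's method [Pis81], and combining it with a low-dimensional approximation is also classical [BP90].

**Channel comparison.** For $S=2$, inequality (7), which underlies Lemma 1, follows from known facts. A binary erasure channel keeping each bit with probability $\rho^2$ is less noisy than the binary symmetric channel with correlation $\rho$. This order tensorizes and is equivalent to $\chi^2$ domination [PW17, MP18]. For $S>2$, that erasure comparison fails, and we replace erasures by random sets of characters.

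**Comparison with our results.** To our knowledge, earlier work does not determine the exponent of either $\mathcal L_n(t)$ or $\mathcal H_n(t)$ between $R_0$ and $R_3$, even for $S=2$. Theorems 1 and 2 determine both for every vocabulary size.

## 4 A numerical example

Take $S=2$ and $t=\log2$. The formulas in Appendix A.1 give the following thresholds, in bits per token.

| | $R_0$ | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|---|
| Uniform | 0.189 | 0.531 | 1.122 | 2 |
| Masking | 0.5 | 0.748 | 1.252 | 1.5 |

At $n=2^d$, the quantity $|\mathcal X|/n$ is at least one, and both models are in the square-root regime. Up to polynomial factors, the minimax risk from noised samples is $(5/8)^{d/2}$ for uniform diffusion and $(3/4)^{d/2}$ for masking diffusion. The clean-sample estimator achieves $(5/8)^d$ and $(3/4)^d$, respectively. For uniform diffusion, the rate $|\mathcal X|/n$ becomes correct only at $n=|\mathcal X|^2$.

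## 5 Discussion

We have determined, up to polynomial factors, the best score-entropy guarantee obtainable from the noised samples used in [CW26]. Their bound can be improved exponentially, down to $\varepsilon_t(n)$. Any further exponential improvement requires more informative observations or assumptions on the target. In particular, our lower bound does not apply to denoising objectives that retain the clean sample.

Algorithm 1 is not computationally efficient, and we have not optimized the polynomial factors. It also remains open to find the exponent when the observations and the score belong to two different positive noise levels.

## Appendix A. Proofs of the results

### A.1 Proof of Lemma 2

For $x\in[0,1]$, define
$$\begin{aligned}\mu_A(x)&=x\log a+(1-x)\log b,&\qquad\gamma_A(x)&=\mathrm{kl}(x\|\alpha),\\ \mu_B(x)&=h(x)+x\log(S-1),&\gamma_B(x)&=x\log(1/\beta).\end{aligned}$$

On the first branch of (1), put $\lambda=\theta/(1-\theta)$ and $x=\alpha a^\lambda/A(\lambda)$. Then
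$$\Psi'=(1+\lambda)(\log A)'-\log A,\qquad (\log A)'=\mu_A(x),\qquad \gamma_A(x)=\lambda\mu_A(x)-\log A.$$
On the second branch, put $\sigma=(1-\theta)/\theta$ and $x=(S-1)\beta^\sigma/B(\sigma)$. Then
$$\Psi'=\log B-(1+\sigma)(\log B)',\qquad (\log B)'=-\gamma_B(x),\qquad \mu_B(x)=\log B+\sigma\gamma_B(x).$$
On either branch, with the corresponding subscript, it follows that
$$\Psi'(\theta)=\mu(x)+\gamma(x),\qquad \theta\Psi'(\theta)-\Psi(\theta)=\gamma(x).\tag{2}$$
Taking $\theta=0$ and $\theta=1$ gives the formulas for $R_0$ and $R_3$.

Since $(\log A)''>0$ and $(\log B)''>0$, the derivative $\Psi'$ is strictly increasing on each branch. It remains to prove $R_1<R_2$. Let $x_1=\alpha a/A(1)$ and $x_2=(S-1)\beta/B(1)$ be the two values of $x$ at $\theta=1/2$.

For masking diffusion, $x_2=(1-1/S)x_1$ and $0<x_1<1$. Strict concavity of $\mu_B$, together with $\mu_B(0)=0$, gives
$$\mu_B(x_2)>x_1\mu_B(1-1/S)=x_1\log S=\mu_A(x_1).$$
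By (2), each one-sided derivative at $1/2$ equals $2\mu-2\Psi(1/2)$. Hence $R_1<R_2$.

For uniform diffusion, we use the entropic uncertainty relation [MU88]. It states that a unit vector $\psi\in\mathbb C^S$ and its unitary Fourier transform satisfy $\operatorname{Ent}(|\psi|^2)+\operatorname{Ent}(|\hat\psi|^2)\ge\log S$, where $\operatorname{Ent}$ is Shannon entropy. Take $\psi\propto(a,b,\dots,b)$, for which $\hat\psi\propto(1,\rho,\dots,\rho)$. Substitution in (2) gives
$$R_1=\log S-\operatorname{Ent}(|\psi|^2)\le\operatorname{Ent}(|\hat\psi|^2)=\mu_B(x_2)<R_2 .\qquad∎$$

### A.2 Proof of Theorem 1

In this proof, $K$ denotes the kernel on $m$ coordinates, and $u$ is its output under the uniform input. We write $u_1$ for the one-token version of $u$.

#### Step I: Reduction to regression

Take $m=d-1$ and points $z_1,\dots,z_L\in\mathbb Z_S^m$, with repetitions allowed. Let $\varphi(0)=1$, $\varphi(1)=-1$, and $\varphi=0$ elsewhere on $\mathcal V$. For $\vartheta\in[-\frac12,\frac12]^L$, define the target
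$$p_\vartheta(c,z)=\frac1{LS}\sum_{i=1}^L\big(1+\vartheta_i\varphi(c)\big)\mathbf 1\{z=z_i\}.$$
Its noised distribution is
$$q_\vartheta(c,w)=\nu(w)\Big(u_1(c)+\frac\rho S\varphi(c)\eta(w)\Big),$$
where
$$\nu(w)=\frac1L\sum_iK(z_i,w),\qquad \eta(w)=\frac{\sum_i\vartheta_iK(z_i,w)}{L\nu(w)}\in[-\tfrac12,\tfrac12].$$
We discard all $w$ with $\nu(w)=0$. Define the matrix $\Phi_{wi}=K(z_i,w)/(L\sqrt{\nu(w)})$, so that $\sqrt\nu\,\eta=\Phi\vartheta$.

We claim that any score or density estimate yields an estimate $\hat\eta$ with
$$\text{loss}\ \ge\ \frac{\rho^2}{6S^2}\sum_w\nu(w)\big(\hat\eta(w)-\eta(w)\big)^2.\tag{3}$$
The inequality $\log v\le2(\sqrt v-1)$ gives $D(s,r)\ge(\sqrt s-\sqrt r)^2$. For each $w$, we keep one term of the loss.

- *Uniform score.* Keep $y=(0,w)$ and $x=(1,w)$. The square root of the true score is $F(\eta)=\sqrt{(1+\rho\eta)/(1-\rho\eta)}$, and $F'\ge2\rho/3$. The weight $Q(y,x)q_\vartheta(x)$ is at least $\nu(w)/(2S^2)$.
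- *Masking score.* Keep $y=(0,w)$ and $x=(\mathsf{mask},w)$. Now $F(\eta)=\sqrt{\rho(1+\eta)/(S(1-\rho))}$, and $(F')^2\ge\rho/(6S(1-\rho))$. The weight is $(1-\rho)\nu(w)$.
- *Hellinger loss.* Keep the state $(0,w)$. Here $\sqrt{q_\vartheta(0,w)/\nu(w)}$ equals $F(\eta)=\sqrt{u_1(0)+\rho\eta/S}$, and $(F')^2\ge\rho^2/(4S^2)$. The weight is $\nu(w)$.

In each case, project the estimate of $F(\eta(w))$ onto the interval $F([-\frac12,\frac12])$ and apply $F^{-1}$. This proves (3).

We next apply the van Trees argument [GL95]. Give the coordinates of $\vartheta$ independent densities $2\cos^2(\pi\vartheta_i)$, each with Fisher information $4\pi^2<40$. For $c\in\{0,1\}$ we have $q_\vartheta(c,w)\ge\rho\nu(w)/(2S)$. The Fisher information of one observation is therefore at most $(4\rho/S)\Phi^\top\Phi\preceq2\Phi^\top\Phi$.

Let $U$ be the gradient in $\vartheta$ of the log joint density of $\vartheta$ and the data. Let $\Delta=\sqrt\nu\,\hat\eta-\Phi\vartheta$. The prior vanishes on the boundary, so integration by parts gives $\mathbb E\,\Delta U^\top=\Phi$. Also,
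$$\mathbb E\,UU^\top\preceq J:=40I+2n\Phi^\top\Phi.$$
Expanding $\mathbb E\|\Delta-\Phi J^{-1}U\|^2\ge0$ yields
$$\mathbb E\|\Delta\|^2\ge\operatorname{tr}(\Phi J^{-1}\Phi^\top)=\operatorname{tr}\big(\Phi^\top(40I+2n\Phi\Phi^\top)^{-1}\Phi\big).$$
By Cauchy–Schwarz, every nonzero real matrix $G$ of the same size as $\Phi$ then satisfies
$$\mathbb E\|\Delta\|^2\ge\frac{(\operatorname{tr}\Phi^\top G)^2}{40\|G\|_F^2+2n\|\Phi^\top G\|_F^2}.\tag{4}$$

#### Step II: Choosing the points at random

Call a pair of positive reals $(M,\kappa)$ *admissible in dimension $m$* if some $g:\mathcal V^m\to\mathbb R$ satisfies
$$Kg(0)=\kappa,\qquad K(g^2)(0)\le\kappa,\qquad \|g\|_u^2\le\frac\kappa M,\qquad \|Kg\|_{\rm unif}^2\le\frac{\kappa^2}M.\tag{5}$$
Admissibility is preserved when $M$ decreases. It is also preserved when $\kappa$ decreases, by rescaling $g$. Taking tensor products shows that admissible pairs multiply coordinatewise when dimensions add. In dimension zero, $(1,1)$ is admissible.

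Suppose that $(M,\kappa)$ is admissible in dimension $d-1$. Draw $L=\lceil M\rceil$ independent uniform points $z_i$, and set
$$G_{wi}=\sqrt{\nu(w)}\,g(w-z_i),$$
where translation leaves masks unchanged. Translation invariance of $K$ gives
$$(\Phi^\top G)_{ji}=\frac1LKg(z_j-z_i),\qquad \|G\|_F^2=\frac1L\sum_{i,j}K(g^2)(z_j-z_i).$$
Thus $\operatorname{tr}\Phi^\top G=\kappa$ for every choice of points. Averaging over the points gives
$$\mathbb E\|G\|_F^2=K(g^2)(0)+(L-1)\|g\|_u^2\le2\kappa,$$
$$\mathbb E\|\Phi^\top G\|_F^2=\frac{\kappa^2+(L-1)\|Kg\|_{\rm unif}^2}L\le\frac{2\kappa^2}M.$$
For some choice of points, the denominator in (4) is therefore at most $80\kappa+4n\kappa^2/M$. Together with (3), this proves
$$\min\{\mathcal L_n(t),\mathcal H_n(t)\}\ge\frac{\rho^2}{504S^2}\min\Big\{\kappa,\frac Mn\Big\}.\tag{6}$$

#### Step III: Two families of admissible pairs

Fix integers $0\le k\le m$.

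*Likelihood-ratio tests.* Let $M=a^kb^{m-k}$, and let $g$ be the indicator of
$$\mathcal T=\{w:K(0,w)\ge Mu(w)\}.$$
Put $\kappa=K(0,\mathcal T)$. The first three conditions in (5) are immediate.

The set $\mathcal T$ maximizes $K(0,\cdot)-Mu(\cdot)$ over all sets, and its translates have the same $u$-measure. Hence $Kg(z)=K(0,\mathcal T-z)\le\kappa$ for every $z$. Consequently,
$$\|Kg\|_{\rm unif}^2\le\kappa\,u(\mathcal T)\le\kappa^2/M,$$
which is the fourth condition.

Under $K(0,\cdot)$, each token independently contributes likelihood ratio $a$ with probability $\alpha$, and $b$ otherwise. Thus $\kappa\ge\binom mk\alpha^k(1-\alpha)^{m-k}$, and
$$\Big(a^kb^{m-k},\ \tbinom mk\alpha^k(1-\alpha)^{m-k}\Big)\quad\text{is admissible.}$$

*Fourier polynomials.* Extend $\chi_\omega$ to a function $\psi_\omega$ on $\mathcal V^m$ as follows. It is zero if a coordinate in the support of $\omega$ is masked, and it ignores all coordinates outside that support. For both diffusions, these functions are orthogonal in $L^2(u)$, and
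$$K\psi_\omega=\rho^{|\omega|}\chi_\omega,\qquad K|\psi_\omega|^2\equiv(\rho^2/\beta)^{|\omega|}.$$
Let $M=\binom mk(S-1)^k$ and
$$g=\frac{(\beta/\rho)^k}{M}\sum_{|\omega|=k}\psi_\omega .$$
This function is real, since the index set is closed under negation. Direct calculation gives $Kg(0)=\beta^k$, $\|g\|_u^2=\beta^k/M$, and $\|Kg\|_{\rm unif}^2=\beta^{2k}/M$. Cauchy–Schwarz gives
$$K(g^2)(0)\le(\beta/\rho)^{2k}(\rho^2/\beta)^k=\beta^k.$$
Therefore
$$\Big(\tbinom mk(S-1)^k,\ \beta^k\Big)\quad\text{is admissible.}$$

#### Step IV: Combining the two families

Write $\Lambda=\Lambda_t$. Each of $\mu_A,\gamma_A,\mu_B,\gamma_B$ is an affine function with coefficients $O(\log\Lambda)$, plus $0$ or $\pm h$. For $m\ge1$ and $k=\lfloor xm\rfloor$,
$$\binom mk\ge\frac{e^{mh(k/m)}}{m+1},\qquad m\,|h(k/m)-h(x)|\le\log(em).$$
By Step III, for either subscript and every $x\in[0,1]$, the pair
$$\big(\Lambda^{-C}e^{m\mu(x)},\ \Lambda^{-C}e^{-m\gamma(x)}\big)$$
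is admissible in each dimension $0\le m\le d$.

By (2) and Lemma 2, the point $(R-E(R),E(R))$ lies on the curve $(\mu_A,\gamma_A)$ for $R\in[R_0,R_1]$, and on the curve $(\mu_B,\gamma_B)$ for $R\in[R_2,R_3]$. On $[R_1,R_2]$, the function $E$ is affine. For every $R\in[R_0,R_3]$, the point is thus a convex combination of one point from each curve, with weights $v$ and $1-v$.

Use the first construction on $\lfloor v(d-1)\rfloor$ of the $d-1$ coordinates, and the second on the rest. The block sizes differ from $vd$ and $(1-v)d$ by at most two. Taking the tensor product and enlarging $C$ shows that
$$\big(\Lambda^{-C}e^{d(R-E(R))},\ \Lambda^{-C}e^{-dE(R)}\big)$$
is admissible in dimension $d-1$.

We now choose $R$ according to $n$.

- If $d^{-1}\log n\in[R_0,R_3]$, take $R=d^{-1}\log n$.
- If $d^{-1}\log n<R_0$, take $R=R_0$. Then $E(R_0)=0$ and $\varepsilon_t(n)=1$.
- If $d^{-1}\log n>R_3$, take $R=R_3$. Then $R_3-E(R_3)=\log S$ and $\varepsilon_t(n)=S^d/n$.

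In each case, $\min\{\kappa,M/n\}\ge\Lambda^{-C}\varepsilon_t(n)$. Substituting in (6) completes the proof. ∎

### A.3 Proof of Lemma 1

We construct a random set $\Xi\subseteq\mathbb Z_S^d$ and a random linear map $\Gamma:\mathbb C^{\mathcal X}\to V_\Xi$ such that, for all $\omega$, $f$, and $f'$,
$$\mathbb P(\omega\in\Xi)=\beta^{|\omega|},\qquad \mathbb E\,\Gamma f=Kf,\qquad \mathbb E\big[\Gamma f\,\overline{\Gamma f'}\big]=K(f\overline{f'}).$$
The last two identities hold pointwise. All three properties are preserved by independent tensor products, so it suffices to treat $d=1$.

For masking diffusion, with probability $\rho$ take $\Xi=\mathbb Z_S$ and $\Gamma f(z)=f(z)$. Otherwise take $\Xi=\{0\}$ and $\Gamma f\equiv f(\mathsf{mask})$.

For uniform diffusion, let $\xi_0,\dots,\xi_{S-1}$ be independent Bernoulli$(\rho)$ variables. Set
$$c_0=1,\qquad c_j=\xi_0\xi_j/\rho\quad(j\ne0),\qquad \Gamma\chi_j=c_j\chi_j,\qquad \Xi=\{j:c_j\ne0\}.$$
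For $j\ne0$ we have $\mathbb P(j\in\Xi)=\rho^2$ and $\mathbb Ec_j=\rho$. For all $j,l$, the expectation $\mathbb Ec_jc_l$ is $1$ if $j=l$, and $\rho$ otherwise. Hence
$$\mathbb E\big[\Gamma\chi_j\,\overline{\Gamma\chi_l}\big]=\mathbb E[c_jc_l]\,\chi_{j-l}=K\chi_{j-l}.$$
The required identities follow by linearity.

Return to general $d$. The second-moment identity gives $\mathbb E\|\Gamma f\|_p^2=\|f\|_q^2$. For every $g\in L^2(p)$, Cauchy–Schwarz now yields
$$|\langle g,Kf\rangle_p|^2=\big|\mathbb E\langle\Pi_\Xi g,\Gamma f\rangle_p\big|^2\le\|f\|_q^2\ \mathbb E\|\Pi_\Xi g\|_p^2.$$
Taking the supremum over $\|f\|_q=1$, we obtain
$$\sum_x\frac{|\langle g,k_x\rangle_p|^2}{q(x)}\le\mathbb E\|\Pi_\Xi g\|_p^2.\tag{7}$$

Sum (7) over an orthonormal basis of $V_\Omega^\perp$. The left side becomes the quantity in the lemma, and the right side becomes $\mathbb E\|(I-\Pi_\Omega)\Pi_\Xi\|_{\rm HS}^2$. The operator $(I-\Pi_\Omega)\Pi_\Xi$ is a contraction, and its range is spanned by the vectors $(I-\Pi_\Omega)\chi_\omega$ with $\omega\in\Xi\setminus\Omega$. Its squared Hilbert–Schmidt norm is therefore at most $|\Xi\setminus\Omega|$, which has expectation $\sum_{\omega\notin\Omega}\beta^{|\omega|}$.

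When $p$ is uniform, the characters are orthonormal, and the left side of (7) at $g=\chi_\omega$ equals $\beta^{|\omega|}$. This gives the equality case. ∎

### A.4 Proof of Theorem 2

Write $\varepsilon=\varepsilon_t(n)$ and $M=\lceil n\varepsilon\rceil\le2n\varepsilon$. Let $\theta$ attain the minimum in (1). We first show that $\log|\mathcal N|\le CSd\,\ell_t^2\,n\varepsilon$.

#### Step I: The case $\theta\le1/2$

For every target $p$, with $q=pK$, and every $\lambda\in[0,1]$, we claim that
$$I_\lambda:=\sum_{x:\,q(x)>0}\ \sum_zp(z)\frac{K(z,x)^{1+\lambda}}{q(x)^\lambda}\le A(\lambda)^d.$$

For masking diffusion, let $O$ be the random set of retained coordinates, and let $p_O$ be the corresponding marginal of $p$. By concavity,
$$I_\lambda=\mathbb E\sum_{z_O:\,p_O(z_O)>0}p_O(z_O)^{1-\lambda}\le\mathbb E\,S^{\lambda|O|}=A(\lambda)^d.$$

For uniform diffusion, raising the entries of $W_t$ to the power $1+\lambda$ gives $S^{-\lambda}A(\lambda)W_{t'}$ for some $0<t'\le t$. Indeed, the row sums become $S^{-\lambda}A(\lambda)$, and the ratio of diagonal to off-diagonal entries does not decrease. Let $P=K_{(t-t')/2}$, which is symmetric and stochastic. Put $p'=pK_{t'}$ and $w=Pp'$, so that $q=Pw$. Jensen's inequality gives
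$$\sum_xp'(x)(Pw)(x)^{-\lambda}\le\sum_xp'(x)\,P(w^{-\lambda})(x)=\sum_xw(x)^{1-\lambda}\le S^{\lambda d}.$$
Multiplying by $S^{-\lambda d}A(\lambda)^d$ proves the claim.

Let $\hat p_m$ be the empirical distribution of $m$ samples from $p$. We use three inequalities.

1. For $v\ge0$, we have $(\sqrt v-1)^2\le|v-1|^{1+\lambda}$.
2. Independent centered variables satisfy $\mathbb E|\sum_iY_i|^{1+\lambda}\le2\sum_i\mathbb E|Y_i|^{1+\lambda}$ [vBE65].
3. A nonnegative variable satisfies $\mathbb E|Y-\mathbb EY|^{1+\lambda}\le2\,\mathbb EY^{1+\lambda}$.

Together, they give
$$\mathbb E\,H^2(\hat p_mK,q)\le\sum_{x:\,q(x)>0}\frac{\mathbb E|\hat p_mK(x)-q(x)|^{1+\lambda}}{q(x)^\lambda}\le\frac{4I_\lambda}{m^\lambda}\le\frac{4A(\lambda)^d}{m^\lambda}.\tag{8}$$

Take $\lambda=\theta/(1-\theta)$, so that $A(\lambda)^d=n^\lambda\varepsilon^{1+\lambda}$. With $m=M$, the right side of (8) is at most $4\varepsilon$. The possible values of $\hat p_MK$ therefore form a net of the required accuracy. Hence $\log|\mathcal N|\le Md\log S$.

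#### Step II: The case $\theta>1/2$

Take $\sigma=(1-\theta)/\theta$, so that $\sum_\omega\beta^{\sigma|\omega|}=B(\sigma)^d=n\varepsilon^{1+\sigma}$. Let $\Omega=\{\omega:\beta^{|\omega|}>\varepsilon\}$. Then
$$|\Omega|\le\varepsilon^{-\sigma}B(\sigma)^d=n\varepsilon,\qquad \sum_{\omega\notin\Omega}\beta^{|\omega|}\le\varepsilon^{1-\sigma}B(\sigma)^d=n\varepsilon^2.\tag{9}$$

Consider a finite family of full-support targets whose noised distributions have pairwise squared Hellinger distances greater than $200\varepsilon$. Draw $p$ uniformly from this family, and put $q=pK$. We bound the size of the family by describing $q$ with a short sequence of messages.

Set $L=nS^d$. Each message is formed from $L+M$ fresh samples from $p$, and has two parts:

- for each $\omega\in\Omega$, the histogram of $\omega\cdot z\bmod S$ over the first $L$ samples;
- the last $M$ samples themselves.

A message has at most $(L+1)^{S|\Omega|}S^{dM}$ possible values. These samples serve only in this counting argument and are not used by the estimator.

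Let $\mathcal F_j$ be generated by the first $j$ messages. Put $p^{(j)}=\mathbb E[p\mid\mathcal F_j]$ and $q^{(j)}=p^{(j)}K$, and let $\Pi$ be the projection onto $V_\Omega$ in $L^2(p^{(j)})$. Write $\hat p_L$ and $\hat p_M$ for the two empirical distributions in round $j+1$, and define
$$v(x)=\hat p_L(\Pi k_x)+\hat p_M(k_x-\Pi k_x).$$
This vector is $\mathcal F_{j+1}$-measurable. Given $p$ and $\mathcal F_j$, the variable $v(x)$ has mean $q(x)$ and variance at most
$$\frac{\|\Pi k_x\|_p^2}L+\frac{\|k_x-\Pi k_x\|_p^2}M.$$
Averaging over $p$ given $\mathcal F_j$ replaces $p$ by $p^{(j)}$ in these norms.

We apply Lemma 1 to $p^{(j)}$, with the empty set for the first term and with $\Omega$ for the second. Since conditional expectation minimizes squared error, and the weights $1/q^{(j)}$ are $\mathcal F_j$-measurable, (9) gives
$$\mathbb E\sum_x\frac{(q(x)-q^{(j+1)}(x))^2}{q^{(j)}(x)}\le\mathbb E\sum_x\frac{|q(x)-v(x)|^2}{q^{(j)}(x)}\le\frac{S^d}L+\frac{n\varepsilon^2}M\le2\varepsilon.\tag{10}$$

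To convert this into a Hellinger bound, we use the following inequality for positive $r,r_0,r_1$:
$$(\sqrt r-\sqrt{r_1})^2\le\frac14(\sqrt r-\sqrt{r_0})^2+9\,\frac{(r-r_1)^2}{r_0}.\tag{11}$$
If $\sqrt{r_0}\le3(\sqrt r+\sqrt{r_1})$, the second term alone bounds the left side. Otherwise $\sqrt{r_0}-\sqrt r\ge2(\sqrt r+\sqrt{r_1})$, and the first term does.

By (10) and (11),
$$\mathbb E\,H^2(q,q^{(j+1)})\le\tfrac14\,\mathbb E\,H^2(q,q^{(j)})+18\varepsilon.$$
After $j_*=\lceil\log_4(2n)\rceil$ rounds, the expected error is at most $1/n+24\varepsilon\le25\varepsilon$. Thus $H^2(q,q^{(j_*)})\le50\varepsilon$ with probability at least $1/2$.

By the triangle inequality, each value of $q^{(j_*)}$ is this close to at most one noised member of the family. The family therefore has size at most
$$2\big((L+1)^{S|\Omega|}S^{dM}\big)^{j_*}.$$
A maximal such family gives a net for all full-support targets, and by continuity for all of $\mathcal M_t$. Using (9), we conclude that $\log|\mathcal N|\le CSd\,\ell_t^2\,n\varepsilon$.

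#### Step III: From the net to the score

The Le Cam–Birgé theorem [Bir06] states that, for any finite set $\mathcal N$ of distributions, there is a selector $\hat q\in\mathcal N$ based on $n$ independent samples such that, for every sampling distribution $q$,
$$\mathbb E\,H^2(\hat q,q)\le C\Big(\min_{q'\in\mathcal N}H^2(q',q)+\frac{1+\log|\mathcal N|}n\Big).$$
With Steps I and II, this proves the first assertion.

For the second, take any $q,\hat q\in\mathcal M_t$. Fix $x$ with $q(x)>0$ and $y\in N(x)$. Write $r=q(y)/q(x)$, $\hat r=\hat q(y)/\hat q(x)$, $s=\hat r+1/n$, and $e_x=\sqrt{\hat q(x)}-\sqrt{q(x)}$. Both ratios are at most $\zeta_t$, and
$$\sqrt{q(x)}\,(\sqrt{\hat r}-\sqrt r)=e_y-\sqrt{\hat r}\,e_x.$$
This also holds when $\hat q(x)=0$, because then $\hat q(y)=0$. Since $|\sqrt s-\sqrt{\hat r}|\le n^{-1/2}$,
$$q(x)(\sqrt s-\sqrt r)^2\le3\big(e_y^2+\zeta_te_x^2+q(x)/n\big).$$

Put $z=\sqrt{r/s}\le\sqrt{n\zeta_t}$, so that $D(s,r)/s=2z^2\log z-z^2+1$. For $z\le2$, the inequality $\log z\le z-1$ bounds this by $(2z+1)(z-1)^2\le5(z-1)^2$. For $z>2$, it is at most $4(z-1)^2\log z^2$. Hence $D(s,r)\le5\ell_t(\sqrt s-\sqrt r)^2$.

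The off-diagonal row and column sums of $Q$ are at most $Sd$. Summing over $x$ and $y$ gives
$$\mathcal L_{\rm SE}(s,q)\le30\,Sd\,\zeta_t\ell_t\big(H^2(\hat q,q)+1/n\big).\tag{12}$$
Since $\varepsilon\ge1/n$, the second assertion follows. ∎

### A.5 Proof of Theorem 3

By (8) with $m=n$, and by (12),
$$\sup_{p_0}\mathbb E\,\mathcal L_{\rm SE}(s^{\rm clean},p_t)\le d^{O(1)}e^{-dE_{\rm clean}(R)},\qquad E_{\rm clean}(R)=\max_{0\le\lambda\le1}\{\lambda R-\log A(\lambda)\}.$$
For $R>R_0$ we have $E(R)>0$, so the maximizer $\theta$ defining $E(R)$ is positive.

If $\theta\le1/2$, put $\lambda=\theta/(1-\theta)$. Then
$$E(R)=(1-\theta)\big(\lambda R-\log A(\lambda)\big)<E_{\rm clean}(R).$$
If $\theta>1/2$, put $\sigma=(1-\theta)/\theta<1$. Then $B(\sigma)>B(1)=A(1)$, so
$$E(R)=\theta\big(R-\log B(\sigma)\big)<R-\log A(1)\le E_{\rm clean}(R).$$
Theorem 1 now gives the first assertion, for any $0<c<E_{\rm clean}(R)-E(R)$.

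For $R\in[R_1,R_2]$, we have $2E(R)=R-\log A(1)\le E_{\rm clean}(R)$. This gives the second assertion. ∎
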